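\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ex}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Note on Optimal Rerouting and the Factor-Two Threshold in Many-Server Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we determine how much work a dispatcher must reroute to reach a given backlog in many-server heavy traffic. There are $N\to\infty$ servers of comparable speeds, at most $b$ tasks arrive or can be served per slot, and the load tends to one at most polynomially fast. Each batch has a random home server, drawn in proportion to the service rates. Let $\epsilon$ be the spare capacity, $m$ the heavy-traffic mean backlog of the pooled queue, and $M$ an explicit scale for the backlog without balancing. (i) For $Nb\log N\ll a\ll M$, the least rerouting rate with which any stable policy keeps the mean backlog below $m+a$ is asymptotic to $\frac{\epsilon M}{2}\E\frac{1}{a+Z}$, where $Z$ is exponential with mean $m$. For identical servers we also find the least rate when $a$ is a fixed fraction of $M$. (ii) Suppose that a batch is rerouted only if its home queue exceeds the shortest queue by $c$ times the average, with queues suitably weighted and the threshold clamped to a suitable interval. If $m\gg Nb\log N$, this rule pools the servers for every $c<2$ and for no $c>2$. As $c\uparrow2$, such rules approach the optimum in (i). (iii) If moreover $a$ is proportional to $m$, then under every asymptotically optimal policy the weighted length of a random queue becomes uniform between zero and twice the average.
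\end{abstract}

\section{Introduction}
In cloud systems, a request often has a preferred server, for instance the one that holds its data. Sending it elsewhere shortens the queues but has a cost. In this note, we study this conflict for one dispatcher and $N$ servers with infinite buffers. The load approaches one as $N$ grows. The standard example is a load of $1-\Theta(N^{-\alpha})$ with $\alpha>0$.

When routing is free, Join-the-Shortest-Queue (JSQ) and its relatives are well understood across the values of $\alpha$. See~\cite{EG,Brav} for $\alpha=\frac12$, \cite{LY} for $\frac12\le\alpha<1$, and~\cite{GW,You} for $\alpha=1$. For $\alpha>1$ and exponential servers, JSQ pools the servers, and the scaled total queue length is asymptotically exponential~\cite{JHM}. In discrete time, with batches of order $N$, this was shown for $\alpha>4$ in~\cite{HM}. Zhou and Shroff~\cite{ZS} treated the flexible class of~\cite{ZTS}, whose policies need to favor short queues only outside a cone. They obtained the exponential limit for $\alpha>4$ when the variances are linear in $N$, and for $\alpha>3$ when they are quadratic. They also pointed to the trade-off between flexibility and performance as a reason to study this class.

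It has long been understood that a little dynamic routing can be enough for pooling~\cite{KL}. Rules that balance a small random fraction of the arrivals are analyzed in~\cite{BBE,HYY} for a fixed number of servers, and in~\cite{AW,BBL} for a growing number. Threshold transfer rules are evaluated by a formal mean-field analysis in~\cite{LB}, and the structure of optimal transfers between two servers is studied in~\cite{DL}. Capping each load at a multiple of the average is a known technique in hashing~\cite{MTZ}. To our knowledge, the best trade-off over all policies in many-server heavy traffic has not been identified.

This paper identifies it. Throughout, the servers have comparable speeds, arrivals and total service per slot are at most $b$, and the load tends to one at most polynomially fast (Assumption~\ref{ass}). We write $\epsilon$ for the spare capacity. The pooled backlog $m$ and the unbalanced scale $M$ are defined in~\eqref{eq:scales}, and $Z$ is exponential with mean $m$. Our contributions are as follows.

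First, we find the least rerouting rate $r^*(a)$ that is compatible with a mean backlog of at most $m+a$. For $Nb\log N\ll a\ll M$,
\[
r^*(a)=(1+o(1))\,\frac{\epsilon M}{2}\,\ex{\frac1{a+Z}}
\]
(Theorem~\ref{thm:frontier}). For identical servers we continue the curve to $a$ of order $M$. The lower bound covers policies that have memory, split batches or move waiting tasks. When $m\gg Nb\log N$, it follows that the exponential limit is attainable exactly when the rerouting budget is much larger than $\epsilon M/m$. In the two scalings of~\cite{ZS}, the critical fraction of rerouted tasks is $N^{2-\alpha}$ for $\alpha>2$ and $N^{1-\alpha}$ for $\alpha>1$, respectively (Corollary~\ref{cor}).

Second, we find the state-space collapse behind the optimum. Consider the rule that reroutes only across a gap of $c$ times the average queue length, with the threshold clamped to an interval $[w_0,w_1]$ such that $b\log N\ll w_0\le w_1\ll M/N$. For $c\ne2$, the empirical distribution of the weighted queue lengths collapses to a uniform law. The excess backlog is about $Nw_0/2$ if $c<2$ and jumps to $Nw_1/2$ if $c>2$ (Theorem~\ref{thm:two}). When $a$ is proportional to $m\gg Nb\log N$, a uniform law is also necessary for optimality (Theorem~\ref{thm:rigid}). Thus, in that range, queue lengths that differ by the order of their mean, which~\cite{ZTS,ZS} allow, are required of a dispatcher that economizes on rerouting.

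The proofs use the drift method~\cite{ES} and several known ideas. Lemma~\ref{lem:dec} is an approximate form of the classical work decomposition~\cite{FC,BG}, proved by Stein's method as in~\cite{ZS0,ZS}. Exponential potentials like the one in Lemma~\ref{lem:range} appear in~\cite{PTW,JHM}. The one-queue formulas behind Lemma~\ref{lem:ident} come from the barrier control of Brownian motion~\cite{HT}. The quadratic Wasserstein distance is a familiar Lyapunov function for diffusion equations~\cite{Otto}. The main new steps are the cubic test function of Lemma~\ref{lem:lower} and the collapse argument of Lemma~\ref{lem:profile}.

\section{System model and preliminaries}
Time is slotted. In slot $t$, a batch of $A_\Sigma(t)$ tasks arrives, and server $n$ can complete $S_n(t)$ tasks. The nonnegative integer vectors $(A_\Sigma(t),S_1(t),\dots,S_N(t))$ are i.i.d.\ over slots, with arbitrary dependence within a slot. A subscript $\Sigma$ denotes a sum over servers. Let $\mu_n=\E S_n$, $\lambda_\Sigma=\E A_\Sigma$ and $\epsilon=\mu_\Sigma-\lambda_\Sigma$. The batch has a \emph{home server} $D(t)$. The $D(t)$ are i.i.d., independent of the arrivals and services, and $\mathbb P(D=n)=\mu_n/\mu_\Sigma$. All of these data depend on $N$.

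\begin{assumption}\label{ass}
There are $b=b(N)$ and a constant $K$ such that
\[
A_\Sigma\le b,\qquad S_\Sigma\le b,\qquad \frac{b}{KN}\le\mu_n\le\frac{Kb}{N},\qquad N^{-K}\le\frac{\epsilon}{b}\to0 .
\]
\end{assumption}

This assumption is in force in every statement below. It covers the model of~\cite{ZS} when the service rates are bounded away from zero; there $b\asymp N$ and $\epsilon=N^{1-\alpha}$. After uniformization, it also covers Poisson arrivals to exponential servers of comparable rates, with $b=1$.

Let $\xi_n=A_\Sigma\mathbf 1\{D=n\}-S_n$ be the net input to queue $n$ without rerouting. Then $\E\xi_n=-\epsilon\mu_n/\mu_\Sigma$. In each slot, a policy chooses a transfer vector $\J$ with $\sum_nJ_n=0$ and $Q_n+A_\Sigma\mathbf 1\{D=n\}+J_n\ge0$. It may use the whole past, the data of the current slot, and randomization. The next state is
\begin{equation}\label{eq:dyn}
\Q^+=\Q+\bxi+\J+\U,\qquad U_n=\max(-Q_n-\xi_n-J_n,0)\le S_n ,
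\end{equation}
where $\U$ is the unused service. The number of rerouted tasks is $R=\|\J\|_1/2$, and the backlog is $X=\sum_nQ_n$.

Let $v_n=\E\xi_n^2$ and $v=(\frac1N\sum_n\sqrt{v_n})^2$. The two backlog scales are
\begin{equation}\label{eq:scales}
m=\frac{\E(A_\Sigma-S_\Sigma)^2}{2\epsilon},\qquad M=\frac{(\sum_n\sqrt{v_n})^2}{2\epsilon}=\frac{N^2v}{2\epsilon}.
\end{equation}
The first is the heavy-traffic mean of the pooled single-server queue. For identical servers, meaning equal $\mu_n$ and equal $v_n$, the second is the heavy-traffic mean without rerouting. Since $(\lambda_\Sigma-\mu_n)^2\mu_n/\mu_\Sigma\le v_n\le2b\mu_n$, we have
\[
v_n\asymp b^2/N,\qquad M\asymp Nb^2/\epsilon,\qquad m=O(M/N).
\]

\begin{definition}
A policy is stable if it has a steady state with $\E X<\infty$. In that steady state, $\Q^+$ has the law of $\Q$, and $\Q$ is independent of the arrivals, services and home server of the current slot. The rerouting rate is $r=\E R$. We let $r^*(a)$ be the infimum of $r$ over stable policies with $\E X\le m+a$.
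\end{definition}

From now on, all variables are in steady state. We compare queues after weighting them by their standard deviations:
\[
s_n=\sqrt{v_n/v}\asymp1,\qquad p_n=s_n/N,\qquad y_n=Q_n/s_n,\qquad x=X/N=\sum_np_ny_n .
\]
The $p_n$ sum to one, and $I$ denotes an independent index with $\mathbb P(I=n)=p_n$. For identical servers, $y_n=Q_n$ and $I$ is uniform. The variable $Z$ is exponential with mean $m$ and independent of everything else. The Wasserstein distance $d_W$ between two laws is the largest difference of expectations over $1$-Lipschitz functions.

All limits are as $N\to\infty$, and $f\ll g$ means $f/g\to0$. A quantity is \emph{negligible} if it is $O(N^{-j})$ for every $j$. An event holds \emph{with overwhelming probability} if its complement has negligible probability. Constants $C$ do not depend on $N$.

In all proofs we take $N$ large and measure work in units of $b$. Thus $b=1$, $Nv\asymp1$, $\|\bxi\|_1\le2$, and $M$ is at most polynomial in $N$. We split~\eqref{eq:dyn} into three straight segments: \emph{noise} from $\Q$ to $\Q+\bxi$, \emph{rerouting} from there to $\Q+\bxi+\J$, and \emph{idling} from there to $\Q^+$. On these segments all coordinates are at least $-1$. Rerouting preserves the sum, and idling raises only nonpositive coordinates. If $\Phi(\Q^+)-\Phi(\Q)$ is integrable, its mean is zero, as one sees by truncating $\Phi$. In particular, $\E U_\Sigma=\epsilon$.

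\section{Main Results}
We begin with two lemmas that hold for all policies. Let $Y$ be the backlog seen by a unit of unused service:
\[
\mathbb P(Y\in\cdot)=\epsilon^{-1}\ex{U_\Sigma\mathbf 1\{X^+\in\cdot\}}.
\]

\begin{lemma}\label{lem:dec}
Under any stable policy, $d_W(X,Y+Z)\le2b$. Moreover, if $a_0\gg b$, then
\[
\ex{\frac1{X+a_0}}=(1+o(1))\ex{\frac1{Y+Z+a_0}}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dec}.
\end{proof}

\begin{lemma}\label{lem:lower}
For any sequence of stable policies and any $a_0\gg Nb$,
\[
r+C\epsilon\ge(1-o(1))\frac{\epsilon M}{2}\ex{\frac1{X+a_0}}.
\]
\end{lemma}
\begin{proof}
The test function is a cubic that vanishes above about twice the average queue length. See Appendix~\ref{app:lower}.
\end{proof}

Next we introduce the policies that will meet this bound. They never split a batch or move a waiting task.

\begin{definition}[Gap policy]
Fix $c>0$, let $0<w_0\le w_1$ depend on $N$, and put
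\[
w(x)=\min\{\max\{w_0,cx\},w_1\}.
\]
If $y_D-\min_ny_n\ge w(x)$, the gap policy sends the batch to the first server that minimizes $y_n$. Otherwise the batch goes to its home server.
\end{definition}

\begin{remark}
The cones used in~\cite{ZTS,ZS} contain no state with one queue empty and another nonempty, and this is why collapse to them gives pooling. A gap policy can be passive in such states. For example, take identical servers, $c>N/(N-1)$, one empty queue and $N-1$ equal queues shorter than $w_1$. Pooling will instead come from concentration. The $y_n$ behave like random walks confined to a band of width $w(x)$, and they fill it uniformly. The lower edge $x-w(x)/2$ of the band is positive exactly when $w(x)<2x$.
\end{remark}

\begin{lemma}\label{lem:range}
If $w_0\gg b\log N$, the gap policy is stable for large $N$. In any steady state, $\E(X/b)^j\le N^{C_j}$ for each $j$, and for each fixed $\eta>0$,
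\[
\max_ny_n-\min_ny_n\le(1+\eta)w(x)\quad\text{with overwhelming probability.}
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:range}.
\end{proof}

\begin{lemma}[Uniform collapse]\label{lem:profile}
Consider a gap policy with $c\ne2$ and $b\log N\ll w_0\le w_1\ll M/N$. For each fixed $\delta>0$, the following hold with overwhelming probability.
\begin{enumerate}[(a)]
\item The law of $(y_I-x)/w(x)$ given $\Q$ is within $\delta$ in $d_W$ of the uniform law on $[-\frac12,\frac12]$.
\item $|x-\min_ny_n-w(x)/2|\le\delta w(x)$.
\end{enumerate}
Moreover,
\begin{equation}\label{eq:rate}
r=(1+o(1))\frac{\epsilon M}{N}\ex{\frac1{w(x)}}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:profile}.
\end{proof}

The last lemma covers thresholds of order $M/N$, where the drift of a single queue can no longer be ignored.

\begin{lemma}\label{lem:ident}
Suppose that the servers are identical and $M\gg Nb\log N$. Fix $\omega>0$, and let $\rho=1/(e^\omega-1)$ and $\beta=1-\omega\rho$.
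\begin{enumerate}[(a)]
\item Stable policies with $\limsup\E X/M\le\beta$ have $\liminf r/\epsilon\ge\rho$.
\item The gap policy with $w_0=w_1=\omega M/N$ has $\limsup\E X/M\le\beta$ and $r/\epsilon\to\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ident}.
\end{proof}

We can now state and prove the main theorems.

\begin{theorem}[Factor-two threshold]\label{thm:two}
Consider a gap policy with $c\neq2$ and $b\log N\ll w_0\le w_1\ll M/N$. Then
\[
d_W(X,a_*+Z)=o(a_*),\qquad\text{where}\quad a_*=\begin{cases}Nw_0/2,&c<2,\\ Nw_1/2,&c>2.\end{cases}
\]
In particular, suppose that also $Nw_0\ll m\ll Nw_1$. If $c<2$, then $X/m$ converges in $d_W$ to a unit exponential. If $c>2$, then $\E X/m\to\infty$.
\end{theorem}

\begin{proof}
Fix $0<\delta<|1/c-1/2|$. The probability measure $\epsilon^{-1}U_\Sigma\,d\mathbb P$ has density at most $N^K$. Hence $\Q^+$ satisfies Lemma~\ref{lem:profile}(b) with overwhelming probability under this measure too. Under it, some coordinate of $\Q^+$ is zero. So $u=Y/N$ satisfies $|u/w(u)-\frac12|\le\delta$ with overwhelming probability.

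If $c<2$, this rules out $u\ge w_0/c$, where $u/w(u)\ge1/c$, and so $w(u)=w_0$. If $c>2$, it rules out $u\le w_1/c$, where $u/w(u)\le1/c$, and so $w(u)=w_1$. In both cases,
\begin{equation}\label{eq:Y}
|Y-a_*|\le2\delta a_*\quad\text{with overwhelming probability.}
\end{equation}
By Lemma~\ref{lem:range}, $\E Y^2\le N^K\E X^2$ is at most polynomial. Since $\delta$ can be arbitrarily small, the Cauchy--Schwarz inequality gives $\E|Y-a_*|=o(a_*)$. Lemma~\ref{lem:dec} completes the proof.
\end{proof}

\begin{theorem}[Optimal trade-off]\label{thm:frontier}
Let $a\gg Nb\log N$.
\begin{enumerate}
\item If $a\ll M$, then
\begin{equation}\label{eq:main}
r^*(a)=(1+o(1))\frac{\epsilon M}{2}\ex{\frac1{a+Z}}.
\end{equation}
For fixed $c<2$, the gap policy with $w_0=ca/N$ and $a+m\ll Nw_1\ll M$ has $\E X\le m+a$ for large $N$, and $r\le(4/c^2+o(1))\,r^*(a)$.
\item If the servers are identical and $a/M\to\beta\in(0,1)$, then $r^*(a)/\epsilon$ converges to the unique $\rho>0$ with
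\[
\beta=1-\rho\log(1+1/\rho).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, let $a_0=\sqrt{Na}$, so that $N\ll a_0\ll a$. If $\E X\le m+a$, then $\E Y\le a+2$ by Lemma~\ref{lem:dec}. The same lemma and Jensen's inequality in $Y$ give
\begin{equation}\label{eq:jensen}
\ex{\frac1{X+a_0}}\ge(1-o(1))\ex{\frac1{a+2+a_0+Z}}=(1-o(1))\ex{\frac1{a+Z}}.
\end{equation}
Also $\E\frac{M}{a+Z}\ge\frac{M}{a+m}\to\infty$, so the term $C\epsilon$ in Lemma~\ref{lem:lower} is of lower order. This proves the lower bound in~\eqref{eq:main}.

Now take the stated gap policy; a suitable $w_1$ exists because $a+m\ll M$. By Theorem~\ref{thm:two}, $\E X=m+ca/2+o(a)\le m+a$. Since $X+a_0\le(1+a_0/a)\max(a,X)$,
\[
\frac1{w(x)}\le\frac{N}{c\max(a,X)}+\frac1{w_1}\le\frac{(1+o(1))N}{c(X+a_0)}+\frac1{w_1}.
\]
Lemma~\ref{lem:dec} and~\eqref{eq:Y}, with $a_*=ca/2$, give $\E\frac1{X+a_0}\le(\frac2c+o(1))\E\frac1{a+Z}$. Moreover, $\frac1{w_1}\ll\frac{N}{a+m}\le\E\frac N{a+Z}$. Substituting in~\eqref{eq:rate}, we obtain
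\[
r\le\Big(\frac4{c^2}+o(1)\Big)\frac{\epsilon M}{2}\ex{\frac1{a+Z}}.
\]
Letting $c\uparrow2$ proves part 1.

For part 2, note that $1-\omega/(e^\omega-1)$ increases continuously from $0$ to $1$. Choose $\omega$ so that it equals $\beta$; then $\omega=\log(1+1/\rho)$. Since $m\ll M$, Lemma~\ref{lem:ident}(a) gives the lower bound. For each $\omega'<\omega$, the policy of Lemma~\ref{lem:ident}(b) with parameter $\omega'$ is feasible for large $N$. Letting $\omega'\uparrow\omega$ gives the upper bound.
\end{proof}

\begin{remark}
The two parts join, since $\rho\sim1/(2\beta)$ as $\beta\to0$. In part 1, the optimal rate is asymptotic to $\epsilon M/(2a)$ if $a\gg m$, and to $\frac{\epsilon M}{2m}\log\frac ma$ if $a\ll m$. For identical exponential servers, these rates are fractions $N/(2a)$ and $\frac N{2m}\log\frac ma$ of the arrivals. For comparison, the fixed-$N$ formula of~\cite{BBE}, read formally for large $N$, says that sending randomly chosen arrivals to the shortest queue requires a fraction of about $N/a$.
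\end{remark}

\begin{corollary}\label{cor}
Suppose that $m\gg Nb\log N$, and let $r_N$ be a sequence of budgets. There are stable policies with $r\le r_N$ for large $N$ under which $X/m$ converges in distribution to a unit exponential if and only if $r_N\gg\epsilon M/m$. As a fraction of the arrivals, the critical rate $\epsilon M/m$ has the following order.
\begin{enumerate}
\item $N^{2-\alpha}$, if $b\asymp N$, $\epsilon=N^{1-\alpha}$, $\E(A_\Sigma-S_\Sigma)^2\asymp N$ and $\alpha>2$.
\item $N^{1-\alpha}$, if $b\asymp N$, $\epsilon=N^{1-\alpha}$, $\E(A_\Sigma-S_\Sigma)^2\asymp N^2$ and $\alpha>1$.
\item $N^{1-\alpha}$, for Poisson arrivals and exponential servers at load $1-N^{-\alpha}$ with $\alpha>1$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $X/m$ has the exponential limit, take $a_0=\sqrt{Nm}$. Fatou's lemma gives $\E\frac m{X+a_0}\to\infty$, and Lemma~\ref{lem:lower} gives $r\gg\epsilon M/m$.

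Conversely, $r^*(\theta m)=O(\epsilon M/m)$ for each fixed $\theta>0$, by Theorem~\ref{thm:frontier}. So if $r_N\gg\epsilon M/m$, a diagonal argument gives policies within the budget that have $\E X\le m+o(m)$. Lemma~\ref{lem:dec} then gives $\E Y=o(m)$ and $d_W(X,Z)=o(m)$. The three orders follow from~\eqref{eq:scales} and $\lambda_\Sigma\asymp b$.
\end{proof}

Finally, the uniform law is not a special feature of gap policies.

\begin{theorem}[Necessity of the uniform law]\label{thm:rigid}
Suppose that $m\gg Nb\log N$ and $a/m\to\theta\in(0,\infty)$. Under any stable policies with $\E X\le m+a$ and $r\le(1+o(1))r^*(a)$,
\[
\Big(\frac Xm,\ \frac{y_I}{x}\Big)\Rightarrow(\theta+\mathcal E,\ \mathcal U),
\]
where $\mathcal E$ is a unit exponential and $\mathcal U$ is independent and uniform on $[0,2]$.
\end{theorem}
\begin{proof}
We perturb the test function of Lemma~\ref{lem:lower}. See Appendix~\ref{app:rigid}.
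\end{proof}

\section{Conclusion}
Under Assumption~\ref{ass}, we found the asymptotically optimal trade-off between backlog and rerouting for $Nb\log N\ll a\ll M$, and up to $a$ of order $M$ for identical servers. In the first range, the optimum is approached by tolerating gaps of almost twice the average queue length. We have not treated an excess $a=O(Nb\log N)$, unequal servers with $a\asymp M$, the critical value $c=2$, or gap policies without the upper clamp. Our policies also observe all queue lengths, and the cost of this information is a separate question.

\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:dec}}\label{app:dec}
Let $f$ be Lipschitz on $[-1,\infty)$, and put $g(u)=\E f(u+Z)$. Then
\[
g-mg'=f,\qquad g'(u)=\E f'(u+Z),\qquad mg''=g'-f'\ \text{ a.e.}
\]
Let $G'=g$. The increment $G(X^+)-G(X)$ is integrable because $\E X<\infty$. Hence
\[
0=\ex{G(X+\xi_\Sigma)-G(X)}+\ex{G(X^+)-G(X^+-U_\Sigma)}.
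\]
We have $\E\xi_\Sigma=-\epsilon$, $\E|\xi_\Sigma|^3\le\E\xi_\Sigma^2=2\epsilon m$ and $U_\Sigma\le1$. By Taylor's formula, the two expectations have main terms $-\epsilon\E f(X)$ and $\epsilon\E g(Y)$, and
\begin{equation}\label{eq:stein}
|\E f(X)-\E g(Y)|\le\frac13\,\E\sup_{|u-X|\le1}m|g''(u)|+\frac12\,\E\sup_{|u-Y|\le1}|g'(u)|.
\end{equation}
If $f$ is $1$-Lipschitz, the right side is at most $\frac23+\frac12<2$. This proves the first claim.

Now let $f(u)=1/(u+a_0)$ with $a_0\ge2$, so that $f'\le g'\le0$. For $u_0\ge0$ and $|u-u_0|\le1$,
\[
m|g''(u)|\le|f'(u)|\le4f(u_0)/a_0,\qquad |g'(u)|\le4g(u_0)/a_0 .
\]
The right side of~\eqref{eq:stein} is therefore at most $\frac2{a_0}(\E f(X)+\E g(Y))$. This proves the second claim.\qed

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}
We first derive an identity that will be used again. Let $z(x)$ be Lipschitz uniformly in $N$, with $\inf z\to\infty$. Consider functions $\phi(y,x)$ on the set $y\ge-1/\min_ns_n$, $x\ge-1/N$, with locally Lipschitz second derivatives. Call $\phi$ \emph{admissible} if its partial derivatives of order $j=1,2,3$ are $O(z(x)^{1-j})$ almost everywhere. For such $\phi$, put
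\[
\Phi(\q)=\sum_ns_n\,\phi\Big(\frac{q_n}{s_n},\frac1N\sum_jq_j\Big).
\]
The first partial derivatives of $\Phi$ are bounded. So the idling segment and the first-order term of the noise segment each contribute $O(\epsilon)$ in expectation. The second derivative along the noise segment is
\[
\sum_n\Big(\phi_{yy}\frac{\xi_n^2}{s_n}+2\phi_{yx}\frac{\xi_n\xi_\Sigma}{N}+s_n\phi_{xx}\frac{\xi_\Sigma^2}{N^2}\Big)
=\sum_n\phi_{yy}(y_n,x)\frac{\xi_n^2}{s_n}+O\Big(\frac1{Nz}+\frac1{z^2}\Big),
\]
where the right side is evaluated at $\Q$. Since $v_n/s_n=Nvp_n$ and $Nv/2=\epsilon M/N\asymp1$, stationarity gives
\begin{equation}\label{eq:avg}
\ex{\Phi(\Q+\bxi)-\Phi(\Q+\bxi+\J)}=\frac{\epsilon M}{N}\E\phi_{yy}(y_I,x)+O(\epsilon)+o\Big(\E\frac1{z(x)}\Big).
\end{equation}
Rerouting preserves the sum and moves $R$ units of work. So the left side is at most $r$ times the supremum over $x$ of the oscillation of $\phi_y(\cdot,x)$.

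Now choose
\begin{equation}\label{eq:cubic}
z(x)=2\Big(x+\frac{a_0}N\Big),\qquad \phi(y,x)=\frac{z}{3}\Big(1-\frac yz\Big)_+^3 .
\end{equation}
This $\phi$ is admissible, because it has the form $z\varphi(y/z)$ with $\varphi''$ Lipschitz and $\varphi=0$ on $[1,\infty)$. The function $\phi_y=-(1-y/z)_+^2$ has oscillation $1+o(1)$. Finally,
\begin{equation}\label{eq:convex}
\ex{\phi_{yy}(y_I,x)\mid\Q}=\frac2z\sum_np_n\Big(1-\frac{y_n}z\Big)_+\ge\frac2z\Big(1-\frac xz\Big)\ge\frac1z=\frac{N}{2(X+a_0)}.
\end{equation}
Substituting in~\eqref{eq:avg} proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:range}}\label{app:range}
We use the Foster--Lyapunov criterion in the following form~\cite[Chapters 11 and 14]{MT}. Suppose that a countable Markov chain satisfies $\E[\Phi(\Q^+)\mid\Q]\le\Phi(\Q)-f(\Q)+s$ for finite functions $\Phi,f\ge0$ and a constant $s$. Then every stationary law has $\E f\le s$. If $\{f\le s+1\}$ is finite, a stationary law exists.

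\emph{Stability.} On the rerouting segment, the weighted length of the home queue exceeds that of the receiving queue by at least $w(x)-C>0$. Hence $L(\q)=1+\sum_nq_n^2/s_n$ does not increase there. It does not increase under idling either. Its noise increment is at most $C\sqrt L$ in absolute value and has conditional mean
\[
Nv-\frac{2\epsilon}{\mu_\Sigma}\sum_n\mu_ny_n\le C-\frac{\epsilon\sqrt L}{CN}.
\]
By the binomial theorem, the drift of $L^j$ is at most
\[
L^{j-1}\Big(C_j-\frac{\epsilon\sqrt L}{CN}\Big)\le N^{C_j'}-\frac{\epsilon}{2CN}L^{j-1/2}.
\]
Since $X\le C\sqrt{NL}$, this gives stability and the moment bounds.

\emph{A smooth threshold.} Fix $\eta\in(0,\frac1{10})$ and a smooth probability density $\pi$ with compact support in $(0,\eta)$. Put $z(x)=(1-\eta)\int w(xe^{-u})\pi(u)\,du$. For $x>0$, $w(x)$ is nondecreasing and $w(x)/x$ is nonincreasing, and $z$ inherits both properties. Also $z$ is constant to the left of $w_0/c$ and to the right of $e^\eta w_1/c$. It follows that
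\begin{gather}
(1-2\eta)w\le z\le(1-\eta)w,\qquad 0\le z'\le c,\qquad |z''|\le C/z,\qquad |z'''|\le C/z^2,\label{eq:z1}\\
1/c\le x/z(x)\le(1+5\eta)/c\quad\text{on the support of }z'.\label{eq:z2}
\end{gather}

\emph{The range.} Let $\hat z=z/(1-2\eta)$, so that $w\le\hat z\le(1+2\eta)w$. For a small constant $\vartheta>0$, put
\[
\Gamma_{ij}=\exp\big(\vartheta(y_i-y_j-\hat z(x))\big),\qquad\Gamma^*=\max_{i,j}\Gamma_{ij}.
\]
Call a pair $(i,j)$ critical if $y_i-y_j\ge\hat z(x)$ and $y_j-\min_ny_n<w(x)$. For such a pair, queue $i$ receives no tasks and has no unused service, while queue $j$ keeps its own arrivals. As $\hat z$ is nondecreasing, the increment of $y_i-y_j-\hat z(x)$ is at most
\[
\Delta=-S_i/s_i-\xi_j/s_j-\hat z(x+\xi_\Sigma/N)+\hat z(x).
\]
Given $\Q$, we have $|\Delta|\le C$, $\E\Delta^2\le C/N$, and
\[
\E\Delta\le-\mu_i/s_i+C\epsilon/N+C/N^2\le-1/(CN).
\]
So for small $\vartheta$, the drift of $\Gamma_{ij}$ is at most $-\vartheta\Gamma_{ij}/(CN)$.

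Every other pair has $\Gamma_{ij}\le\max(1,e^{-\vartheta w_0}\Gamma^*)$, and $\Gamma_{ij}$ grows by at most a constant factor in one slot. If $\Gamma^*>1$, a maximizing pair is critical. Since $w_0\gg\log N$, the drift of $\sum_{i,j}\Gamma_{ij}$ is at most
\[
-\frac{\vartheta}{CN}(\Gamma^*-1)+CN^2(1+e^{-\vartheta w_0}\Gamma^*)\le-\frac{\vartheta\Gamma^*}{2CN}+C'N^2 .
\]
Thus $\E\Gamma^*=O(N^3)$. By Markov's inequality, $\max_n y_n-\min_n y_n$ exceeds $\hat z(x)+\eta w_0$ with probability $O(N^3e^{-\vartheta\eta w_0})$, which is negligible. Since $\hat z+\eta w_0\le(1+3\eta)w$ and $\eta$ is arbitrary, the lemma follows.\qed

\section{Proof of Lemma~\ref{lem:profile}}\label{app:profile}
Fix $\delta>0$, small in terms of $c$, and then $\eta\in(0,\delta)$, small in terms of $\delta$. Below, $C_0$ is a sufficiently large absolute constant. Other constants may depend on $c$, $K$, $\delta$ and $\eta$. Take $z$ as in~\eqref{eq:z1}--\eqref{eq:z2}, and put
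\[
h_n=y_n/z(x),\qquad\bar h=\sum_np_nh_n=x/z(x).
\]
By Lemma~\ref{lem:range}, the event $\mathcal G=\{\max_n h_n-\min_n h_n\le1+4\eta\}$ has overwhelming probability. On $\mathcal G$, the range of the $h_n$ stays below $1+5\eta$ along all three segments. By~\eqref{eq:z2}, the $h_n$ are then bounded wherever a derivative of $z$ is nonzero. Steps 1--3 take place on $\mathcal G$.

\medskip\emph{Step 1: the Lyapunov function.} For a fixed state, let $H=h_I+\eta\Theta$, where $\Theta$ is independent and uniform on $[-\frac12,\frac12]$. Let $f$ and $F$ be the density and the distribution function of $H$. Define
\[
V=\int_0^1\Big(F^{-1}(u)-\bar h-u+\frac12\Big)^2du+\Big(\frac12-\bar h\Big)_+^2 .
\]
Write $\tilde H,\tilde\Theta$ for independent copies, and let $\kappa(s)=\E|s+\eta(\Theta-\tilde\Theta)|$. Then $|\kappa'|\le1$ and $|s\kappa'(s)-\kappa(s)|\le\eta$. Also $\kappa''$ is twice the density of $\eta(\Theta-\tilde\Theta)$, so it is bounded and Lipschitz. From $\E|H-\tilde H|=4\int_0^1F^{-1}(u)(u-\frac12)\,du$ we get
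\[
V=\frac12\sum_{i,j}p_ip_j\big[(h_i-h_j)^2-\kappa(h_i-h_j)\big]+\frac{1+\eta^2}{12}+\Big(\frac12-\bar h\Big)_+^2 .
\]
Therefore
\begin{equation}\label{eq:grad}
Nz\frac{\partial V}{\partial q_n}=\Lambda_n-z'B,
\end{equation}
where
\[
\Lambda_n=2(h_n-\bar h)-\sum_jp_j\kappa'(h_n-h_j)-2\Big(\frac12-\bar h\Big)_+,\qquad B=\sum_np_nh_n\Lambda_n .
\]
Symmetrizing the double sum shows that $B$ is within $\eta$ of
\[
2\operatorname{Var}H-\tfrac12\E|H-\tilde H|-2\bar h\big(\tfrac12-\bar h\big)_+ .
\]
Now $V$ is bounded by an absolute constant. By its definition, $\operatorname{Var}H$ and $\E|H-\tilde H|$ differ from their uniform values $\frac1{12}$ and $\frac13$ by at most an absolute multiple of $\sqrt V$. The uniform values cancel, and so
\begin{equation}\label{eq:B}
|B|\le C_0\min(1,\sqrt V+\eta).
\end{equation}
In particular, $\partial V/\partial q_n=O(1/(Nz))$.

\medskip\emph{Step 2: noise.} Let dots denote derivatives along the noise segment. By~\eqref{eq:z1},
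\[
\dot h_n=\frac{\xi_n}{s_nz}+O\Big(\frac1{Nz}\Big),\qquad\sum_np_n|\dot h_n|=O\Big(\frac1{Nz}\Big),\qquad\sum_np_n|\ddot h_n|=O\Big(\frac1{N^2z^2}\Big).
\]
Thus the cross products $\dot h_i\dot h_j$, the terms with $\ddot h_n$, and the term $(\frac12-\bar h)_+^2$ contribute $O(N^{-2}z^{-2})$ to $\ddot V$. As $\kappa''$ is Lipschitz, almost everywhere on the segment we have
\[
\ddot V=\sum_ip_i\frac{\xi_i^2}{s_i^2z^2}\sum_jp_j\big(2-\kappa''(h_i-h_j)\big)+O\Big(\frac1{N^2z^2}+\frac1{Nz^3}\Big),
\]
with the right side evaluated at $\Q$. Here $\E\xi_i^2/s_i^2=v\asymp1/N$ and $\sum_{i,j}p_ip_j\kappa''(h_i-h_j)=2\int f^2$. The first-order term has mean $O(\epsilon/(Nz))$. This is $o(v/z^2)$, because $w_1\ll M/N\asymp1/\epsilon$. Hence, uniformly on $\mathcal G$,
\begin{equation}\label{eq:noise}
\ex{V(\Q+\bxi)-V(\Q)\mid\Q}=\frac v{z^2}\Big(1-\int f^2+o(1)\Big).
\end{equation}

At the state $\Q$, the density $f$ is supported in an interval $[l,l+L]$ with $l\ge-\eta/2$ and $L=1+5\eta$. Let $d^2=\int_l^{l+L}(f-1/L)^2=\int f^2-1/L$. By the Cauchy--Schwarz inequality, $|F(s)-(s-l)/L|\le\sqrt L\,d$ on this interval. Therefore
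\[
|F^{-1}(u)-l-Lu|\le L^{3/2}d\qquad\text{and}\qquad|\bar h-l-L/2|\le L^{3/2}d .
\]
These bound both terms of $V$ and give $V\le C_0(d^2+\eta^2)$. So
\begin{equation}\label{eq:diss}
1-\int f^2\le5\eta-d^2\le6\eta-V/C_0 .
\end{equation}

\medskip\emph{Step 3: rerouting and idling.} Suppose that the batch is rerouted from $D$ to $n$. Since $z\le(1-\eta)w$ and $w_0\to\infty$, we have $h_D-h_n\ge1$ throughout the rerouting segment. Thus $\Lambda_D-\Lambda_n\ge2(h_D-h_n)-2\ge0$. So $V$ does not increase there, and $z$ is constant.

A coordinate that is raised by idling has $h_n\le0$. For such a coordinate,
\[
\Lambda_n\le-2\bar h+1-2\big(\tfrac12-\bar h\big)_+=-2\big(\bar h-\tfrac12\big)_+ .
\]
We claim that it satisfies
\begin{equation}\label{eq:idle}
Nz\frac{\partial V}{\partial q_n}\le C_0z'\,\mathbf 1\{V>2\delta\}.
\end{equation}
By~\eqref{eq:grad} and~\eqref{eq:B}, only the case $z'>0$, $V\le2\delta$ needs an argument. If $c>2$, this case cannot occur for small $\delta$, since it requires $\frac12-\sqrt{2\delta}\le\bar h\le(1+5\eta)/c$. If $c<2$, then $\bar h\ge1/c$ by~\eqref{eq:z2}. The left side of~\eqref{eq:idle} is then at most $-2(\frac1c-\frac12)+cC_0(\sqrt{2\delta}+\eta)$, which is negative for small $\delta$.

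\medskip\emph{Step 4: concentration.} Put
\[
\Psi(s)=\log\big(1+e^{\sqrt N(s-\delta)}\big),\qquad k=C_0/\delta,\qquad\Phi=\Psi(V)\,z^{-k}.
\]
For $s\ge2\delta$ we have $\Psi'(s)\le\sqrt N\le\Psi(s)/\delta$. So~\eqref{eq:idle} gives, for each coordinate raised by idling,
\[
Nz^{k+1}\frac{\partial\Phi}{\partial q_n}\le z'\big(C_0\Psi'(V)\mathbf 1\{V>2\delta\}-k\Psi(V)\big)\le0 .
\]
Hence $\Phi(\Q^+)\le\Phi(\Q+\bxi)$ on $\mathcal G$.

Over the noise segment, $V$ changes by $O(1/(Nz))$. The relative change of $z^{-k}$ is also $O(1/(Nz))$, and its conditional mean is $O(\epsilon/(Nz)+N^{-2}z^{-2})=o(v/z^2)$. Moreover, $0\le\Psi''\le\sqrt N\Psi'$, and $\Psi\le C\Psi'$ on bounded sets. Since $\sqrt N/(Nz)^2=o(v/z^2)$, Taylor's formula with~\eqref{eq:noise} and~\eqref{eq:diss} yields
\[
\ex{\Phi(\Q^+)-\Phi(\Q)\mid\Q}\le\Psi'(V)\,\frac{v}{z^{k+2}}\big(6\eta-V/C_0+o(1)\big)\qquad\text{on }\mathcal G.
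\]
Take $\eta\le\delta/(24C_0)$. If $V\le\delta/2$, the right side is negligible, because $\Psi'(V)\le\sqrt Ne^{-\sqrt N\delta/2}$. If $V\ge\delta/2$, it is negative. If $V\ge\delta$, it is at most $-N^{-C}$, because $\Psi'(V)\ge1$ and $z\le w_1$ is at most polynomial.

Off $\mathcal G$, we use $0\le\Phi\le C\sqrt N(1+X^2)$. By Lemma~\ref{lem:range} and the Cauchy--Schwarz inequality, the contribution of the complement of $\mathcal G$ is negligible. The mean drift of $\Phi$ is zero. We conclude that $\mathcal G\cap\{V<\delta\}$ has overwhelming probability.

\medskip\emph{Step 5: parts (a) and (b).} On this event, $F^{-1}(u)-\bar h$ is within $\sqrt\delta$ of $u-\frac12$ in $L^2(0,1)$. So $d_W(h_I-\bar h,\Theta)\le\sqrt\delta+\eta$, given $\Q$.

If the lower end of the support of $H$ is $\bar h-\frac12+e$ with $e>0$, then $V\ge\int_0^e(e-u)^2du=e^3/3$. So the lower end is at most $\bar h-\frac12+(3\delta)^{1/3}$. In the same way, the upper end is at least $\bar h+\frac12-(3\delta)^{1/3}$. The two ends are at most $1+5\eta$ apart, and hence $|\bar h-\min_nh_n-\frac12|\le(3\delta)^{1/3}+6\eta$. Since $1-2\eta\le z/w\le1$ and $\delta$ can be arbitrarily small, (a) and (b) follow.

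\medskip\emph{Step 6: the rerouting rate.} Let $\psi$ be smooth and compactly supported, with $\psi(s)=s^2/2$ on $[-2,2]$. By~\eqref{eq:z1}, $\phi(y,x)=z\psi((y-x)/z)$ is admissible, so~\eqref{eq:avg} applies. On $\mathcal G$, we have $\phi_{yy}(y_n,x)=1/z$ for all $n$. Also $h_D-h_n\in[1,1+5\eta]$ on the rerouting segment, so the decrease of the test function there lies between $R$ and $(1+5\eta)R$. The complement of $\mathcal G$ contributes a negligible amount to both sides. Since $N^{-K}\le\epsilon\ll1/w_1\le\E(1/z)$, we obtain
\[
r\le(1+o(1))\frac{\epsilon M}N\E\frac1{z(x)}\le(1+5\eta+o(1))\,r .
\]
Letting $\eta\to0$ proves~\eqref{eq:rate}.\qed

\section{Proof of Lemma~\ref{lem:ident}}\label{app:ident}
Let $\ell=M/N\asymp1/\epsilon$ and $h_n=Q_n/\ell$. Then $\E h_I=\E X/M$ and $v/(2\ell)=\epsilon/N$. Let $\psi$ have a Lipschitz derivative on $[-1,\infty)$, and put $\Phi(\q)=\ell\sum_n\int_0^{q_n/\ell}\psi$. The Taylor remainder on the noise segment is $O(\ell^{-2})=o(\epsilon)$. The idling segment contributes $\epsilon(\psi(0)+o(1))$. Hence, whenever $\Phi(\Q)$ is integrable,
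\begin{equation}\label{eq:one}
\ex{\Phi(\Q+\bxi)-\Phi(\Q+\bxi+\J)}=\epsilon\big(\ex{\psi'(h_I)-\psi(h_I)}+\psi(0)+o(1)\big).
\end{equation}

\emph{Part (a).} Let $\psi(h)=h-e^{-\omega}(e^h-1)$ for $h\le\omega$, and $\psi(h)=\psi(\omega)$ for $h\ge\omega$. This function is bounded and nondecreasing, and $\psi(0)=0$. It satisfies $\psi'(h)-\psi(h)\ge1-e^{-\omega}-h$. So~\eqref{eq:one} gives
\[
(\psi(\omega)+o(1))\,r/\epsilon\ge1-e^{-\omega}-\E X/M-o(1).
\]
Since $\psi(\omega)=\omega-1+e^{-\omega}>0$ and $1-e^{-\omega}-\beta=\rho\,\psi(\omega)$, part (a) follows.

\emph{Part (b).} All moments are finite by Lemma~\ref{lem:range}. On the rerouting segment, the two values of $h$ differ by at least $\omega-o(1)$, and the smaller is at least $-o(1)$. Taking $\psi(h)=h$ in~\eqref{eq:one} gives
\begin{equation}\label{eq:quad}
\E X/M\le1-(\omega-o(1))\,r/\epsilon+o(1).
\end{equation}
Next take $\psi(h)=e^h$ for $h\le\omega$, continued along its tangent line. This function is increasing and convex, and $\psi'\le\psi$. So $(e^\omega-1-o(1))\,r\le(1+o(1))\epsilon$, that is, $\limsup r/\epsilon\le\rho$. In view of~\eqref{eq:quad}, it remains to show that $\liminf r/\epsilon\ge\rho$.

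Fix $\eta\in(0,\frac12)$ and a smooth probability density $\pi$ with compact support in $(-\eta,\eta)$. Define
\[
f(s)=\frac1N\sum_n\pi(s-h_n),\qquad T(s)=\int_s^\infty f,\qquad\Phi=N\ell\int_{-1}^\infty\log\Big(1+\frac{T(s)}\rho\Big)ds .
\]
Then
\[
\frac{\partial\Phi}{\partial q_n}=\int\frac{\pi(s-h_n)}{\rho+T(s)}\,ds\in\Big[\frac1{\rho+1},\frac1\rho\Big],\qquad\frac1N\sum_n\frac{\partial\Phi}{\partial q_n}=\int\frac f{\rho+T}=\omega .
\]
In expectation, idling therefore contributes at least $\epsilon/(\rho+1)$, rerouting at least $-r/(\rho(\rho+1))$, and the first-order noise term exactly $-\epsilon\omega$. The second derivative along the noise segment is
\[
-\frac1\ell\sum_n\xi_n^2\int\frac{\pi'(s-h_n)}{\rho+T(s)}\,ds+O\Big(\frac1{N\ell}+\frac1{\ell^2}\Big),
\]
with the integrals evaluated at $\Q$. Integrating by parts, the second-order term has conditional mean
\[
-\epsilon\int\frac{f'}{\rho+T}+o(\epsilon)=\epsilon\int\Big(\frac f{\rho+T}\Big)^2+o(\epsilon).
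\]
By Lemma~\ref{lem:range}, with probability tending to one $f$ is supported in an interval of length $(1+\eta)\omega+2\eta$. On that event, the Cauchy--Schwarz inequality bounds the last integral below by $\omega^2/((1+\eta)\omega+2\eta)$. Stationarity now gives
\[
0\ge-\omega+\frac{\omega^2}{(1+\eta)\omega+2\eta}+\frac1{\rho+1}-\frac{r/\epsilon}{\rho(\rho+1)}-o(1).
\]
Letting $N\to\infty$ and then $\eta\to0$ yields $\liminf r/\epsilon\ge\rho$.\qed

\section{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}
Let $a_0=\sqrt{Na}$ and $g(u)=\E\frac1{u+\mathcal E}$. The function $g$ is decreasing and strictly convex on $(0,\infty)$. Lemma~\ref{lem:lower}, \eqref{eq:main} and~\eqref{eq:jensen} together show that
\begin{equation}\label{eq:tight}
\frac{2m}{\epsilon M}\,r\to g(\theta)\qquad\text{and}\qquad\ex{\frac m{X+a_0}}\to g(\theta).
\end{equation}
By Lemma~\ref{lem:dec}, the variable $\hat Y=(Y+a_0)/m$ satisfies $\E g(\hat Y)\to g(\theta)$ and $\E\hat Y\le\theta+o(1)$. So the nonnegative variable $g(\hat Y)-g(\theta)-g'(\theta)(\hat Y-\theta)$ has mean tending to zero. By strict convexity, $\hat Y\to\theta$ in probability. Lemma~\ref{lem:dec} gives $X/m\Rightarrow\theta+\mathcal E$.

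Take $z$ as in~\eqref{eq:cubic}, and let $h_n=y_n/z(x)$. Choose $\chi\in C_c^\infty(0,\infty)$, and $\psi\in C_c^\infty(-1,1)$ with $\psi(0)=0$. For a fixed real $\gamma$, consider
\[
\phi(y,x)=\frac z3\Big(1-\frac yz\Big)_+^3-\gamma\,z\,\chi\Big(\frac{Nx}m\Big)\int_{y/z}^\infty\psi .
\]
It is admissible, because $z\asymp m/N$ where $\chi(Nx/m)\ne0$. With $h=y/z$, we have $\phi_y=-(1-h)_+^2+\gamma\chi\psi(h)$. For small $|\gamma|$, this is nondecreasing in $h$, equals $-1$ at $h=0$, and vanishes for $h\ge1$. So its oscillation is still $1+o(1)$. Now~\eqref{eq:avg}, \eqref{eq:convex} and~\eqref{eq:tight} give
\[
\gamma\,\ex{\frac m{X+a_0}\,\chi\Big(\frac Xm\Big)\psi'(h_I)}\le o(1).
\]
Since $\gamma$ can have either sign, this expectation tends to zero.

We have $\E[h_I\mid\Q]\le\frac12$, so the pairs $(X/m,h_I)$ are tight. Let $(\mathcal X,\mathcal H)$ be a subsequential limit. Fatou's lemma gives $\E[\mathcal H\mid\mathcal X]\le\frac12$. As $\chi$ is arbitrary and $\mathcal X\ge\theta$, we also have $\E[\psi'(\mathcal H)\mid\mathcal X]=0$. The restrictions of the functions $\psi'$ to $[0,1)$ are exactly the smooth functions with compact support in $[0,1)$ and integral zero. Using a countable dense family of them, we see that the conditional law of $\mathcal H$ on $[0,1)$ is almost surely a multiple $\varrho\le1$ of Lebesgue measure. The remaining mass lies in $[1,\infty)$, so
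\[
\tfrac12\ge\E[\mathcal H\mid\mathcal X]\ge\varrho/2+(1-\varrho).
\]
This forces $\varrho=1$. Thus $\mathcal H$ is uniform on $[0,1]$ and independent of $\mathcal X$. Finally, $y_I/x=2h_I(1+a_0/X)$ on $\{X>0\}$, and $X/a_0\to\infty$ in probability. This completes the proof.\qed

\end{document}
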